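# Prediction in regression models with dense observations: a continuity correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare best linear unbiased prediction from a design of mesh $h$ with prediction from continuous observation of a region $\mathcal T\subset\mathbb R^d$. The errors are of Matérn type with arbitrary smoothness, and $\mathcal T$ is a $C^1$ domain or a convex polytope. We prove that every stationary design with bounded holes, with or without derivatives, has the same expected mean squared error, up to $o(h)$, as continuous observation of a smaller region. This region is obtained by moving the boundary inward by $h\beta(n)$, where $n$ is the normal. The function $\beta$ does not depend on the region, the trend or the predicted quantity. For values observed on a lattice it is an explicit integral of the logarithm of the aliased spectral density. We also prove that, to first order, derivatives are useful only in a thin boundary layer. The results are illustrated for Matérn kernels on an interval.

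## 1 Introduction

Two basic tasks in spatial statistics and in computer experiments are to estimate a trend and to predict a response outside the region where it has been observed. The usual model is
$$y(x)=\theta^\top f(x)+\varepsilon(x),\qquad x\in\mathbb R^d,\tag{1.1}$$
with known $f$, unknown $\theta\in\mathbb R^m$ and a centred stationary error field $\varepsilon$. No design in a region $\mathcal T$ can be better than observation of $y$ on the whole of $\mathcal T$.

Dette, Pepelyshev and Zhigljavsky (2019a,b) constructed the best linear unbiased estimator (BLUE) and predictor (BLUP) for such continuous observations, and compared them numerically with equidistant designs. In their tables the discrete BLUP converges quickly for the exponential kernel and slowly for the Matérn $3/2$ kernel. For the latter kernel, derivatives help at the boundary but not in the interior. This raises three questions: how much does a design lose, where is the loss incurred, and how much of it can derivatives recover?

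In the present paper we answer these questions in every dimension and for every smoothness. For a stationary design $\mathcal D$ we show that the mean squared error (MSE) of the BLUP satisfies
$$\mathbb E\,\mathrm{MSE}(h\mathcal D\cap\mathcal T)=\mathrm{MSE}(\mathcal T)+h\int_{\partial\mathcal T}\beta(n(p))\,\omega(dp)+o(h).\tag{1.2}$$
The measure $\omega$ belongs to the continuous problem and does not involve the design. The function $\beta$ involves only the design and the tail of the spectral density. No explicit form of the continuous BLUP is needed.

The classical comparison of discrete and continuous observations is due to Sacks and Ylvisaker (1966, 1970); see also Ritter (2000). Stein (1999) studies infinite lattices by means of the aliased spectral density. The leading loss in these settings comes from the interior, whereas in (1.2) it comes entirely from the boundary. Designs with derivatives are studied by Näther and Šimák (2003). Boundary corrections of the same form as (1.2) are known for random walks (Siegmund, 1979; Broadie, Glasserman and Kou, 1997; Jiang and Kennedy, 2017), and we take the name from that literature. We do not know of a published expansion of this kind for kriging.

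The proofs borrow four ideas:

- inward translations, from regularity theory (Savaré, 1998; Borthagaray and Nochetto, 2023);
- semiclassical measures (Gérard et al., 1997);
- stationary test fields, from homogenization (Papanicolaou and Varadhan, 1981);
- a Wiener–Hopf computation of the type used for optimal tracking (Chen, Hara and Chen, 2003).

Section 2 introduces $\omega$ and treats lattices without derivatives. Section 3 contains the general theorem, its versions for non-random designs, and examples. The proofs are given in Section 4, except for an estimate near the edges of a polytope, which is deferred to the Appendix.

## 2 Prediction without derivatives

### 2.1 Assumptions

Write $\hat u(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and let $H^s=H^s(\mathbb R^d)$ be the real Sobolev space. For a weight $b\ge0$ put
$$\|u\|_b^2=(2\pi)^{-d}\int|\hat u|^2\,b\,d\xi .$$
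Let $K$ denote convolution with the covariance function of $\varepsilon$, and let $S$ be the Fourier transform of that function. Then $\mathrm{Var}\langle Q,\varepsilon\rangle=\|Q\|_S^2$.

**Assumption A.**

*(1) $S\in C^1$ and, for some $\alpha>d/2$,*
$$C^{-1}\langle\xi\rangle^{-2\alpha}\le S(\xi)\le C\langle\xi\rangle^{-2\alpha},\qquad|\nabla S(\xi)|\le C\langle\xi\rangle^{-2\alpha-1}.$$
*For $\xi\neq0$, the function $S_h(\xi)=h^{-2\alpha}S(\xi/h)$ has a limit $S_\infty(\xi)$ as $h\to0$.*

*(2) $\mathcal T$ is the closure of a bounded open set with $C^1$ boundary, or a convex polytope with non-empty interior.*

*(3) On $\mathcal T$, the components of $f$ are linearly independent and coincide with elements of $H^{\alpha+1}$. The predicted quantity is $Z=c^\top\theta+\langle\ell,\varepsilon\rangle$, where $\ell\in H^{-\alpha}$ has compact support disjoint from $\mathcal T$.*

The convergence in (1) is locally uniform, and $S_\infty$ is continuous and homogeneous of degree $-2\alpha$. The Matérn kernel of smoothness $\nu>0$ satisfies (1) with $\alpha=\nu+d/2$ and $S_\infty\propto|\xi|^{-2\alpha}$. Anisotropic Matérn kernels and finite sums of them also satisfy (1). Part (3) covers values, derivatives and averages of $y$ outside $\mathcal T$. For $\ell=0$ it covers the BLUE of $c^\top\theta$.

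A linear predictor is $\langle Q,y\rangle$, where $Q$ lies in the closed span $\mathcal O\subset H^{-\alpha}$ of the observed functionals. It is unbiased if $\langle Q,f\rangle=c$, and its MSE is then $\|\ell-Q\|_S^2$. For continuous observations on $\mathcal T$, the space $\mathcal O$ consists of all $Q\in H^{-\alpha}$ supported in $\mathcal T$. The continuous BLUP $Q_*$ therefore always exists, although it need not be a signed measure.

### 2.2 Moving the boundary

A boundary point is *regular* unless it lies in two facets of a polytope. Let $n(p)$ be the inward unit normal at a regular point $p$. For a bounded continuous function $\delta\ge0$ on the regular points, let $\mathcal T\ominus\delta$ be $\mathcal T$ with all the open balls $B(p,\delta(p))$ removed.

**Proposition 2.1.** *Under Assumption A there is a unique finite measure $\omega$ on the regular boundary points such that, for every such $\delta$,*
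$$\mathrm{MSE}(\mathcal T\ominus h\delta)=\mathrm{MSE}(\mathcal T)+h\int\delta\,d\omega+o(h),\qquad h\downarrow0.\tag{2.1}$$

This is a formula of Hadamard type; compare Djitte, Fall and Weth (2021) for the fractional Laplacian on $C^{1,1}$ domains.

**Remark 2.1.** The measure $\omega$ is typically non-zero. Take $f=1$ and $Z=y(x_0)$. Since $\mathcal T+a\supset\mathcal T\ominus|a|$, formula (2.1) gives $|\nabla_{x_0}\mathrm{MSE}(\mathcal T)|\le\omega(\partial\mathcal T)$. For Matérn kernels the MSE is a positive real-analytic function of $x_0\notin\mathcal T$ which tends to zero at $\partial\mathcal T$. Hence $\omega\ne0$ for almost every $x_0$.

### 2.3 Lattice designs

Let $\Lambda$ be a closed subgroup of $\mathbb R^d$ with compact quotient, for example a lattice or a family of equidistant parallel lines in the plane. Put $\Lambda^*=\{k:k\cdot\Lambda\subset2\pi\mathbb Z\}$.

**Theorem 2.1.** *Let Assumption A hold, and let $y$ be observed on $h(\Lambda+s)\cap\mathcal T$, where $s$ is uniform on $\mathbb R^d/\Lambda$. Then (1.2) holds with*
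$$\beta(n)=\frac1{2\pi}\int_{-\infty}^\infty\log\Big(\sum_{k\in\Lambda^*}\frac{S_\infty(tn+k)}{S_\infty(tn)}\Big)\frac{dt}{t^2}.\tag{2.2}$$

The expansion is a particular case of Theorem 3.1, and (2.2) is derived in Section 4.6. Non-random shifts are treated in Theorem 3.2.

**Example 2.1.** Let $d=1$ and $\Lambda=\mathbb Z$, and let $\alpha$ be an integer. The sum in (2.2) equals
$$\Big(\frac{t/2}{\sin(t/2)}\Big)^{2\alpha}\prod_{j=1}^{\alpha-1}\frac{|1+r_je^{it}|^2}{(1+r_j)^2},$$
where the $-r_j$ are the roots in $(-1,0)$ of the Euler–Frobenius polynomial of degree $2\alpha-2$. Hence $\beta=\alpha/2-\sum_jr_j/(1+r_j)$. For $\nu=1/2,\ 3/2,\ 5/2$ this gives, respectively,
$$\beta-\tfrac12=0,\qquad \frac1{\sqrt{12}},\qquad\frac12\sqrt{1+\sqrt{8/15}}.$$

## 3 Prediction with derivatives

### 3.1 Stationary designs

A design is a family $\mathcal D=(X_\gamma)$ of closed subsets of $\mathbb R^d$, indexed by the multi-indices with $|\gamma|<\alpha-d/2$. Some of the sets may be empty. The design $h\mathcal D\cap\mathcal T$ observes $\partial^\gamma y$ on $hX_\gamma\cap\mathcal T$.

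**Assumption B.** *The design $\mathcal D$ is random, with a translation-invariant law. It satisfies $X_\gamma\subset X_{\gamma'}$ for $\gamma'\le\gamma$. For some constant $r_0$, every ball of radius $r_0$ meets $X_0$.*

Examples are randomly shifted periodic designs, stratified samples and systems of transects, with derivatives at all sites or at a random subset of them. Independent uniform points are not covered, because their holes are unbounded.

We now define $\beta$. Let $\mathsf E^0$ be the Hilbert space of real stationary fields $\phi(x)=\Phi(\mathcal D-x)$ with $\mathbb E\Phi^2<\infty$, and put $\mathsf E^s=(1-\Delta)^{-s/2}\mathsf E^0$. Cross-spectral measures are defined by
$$\mathbb E\,\phi_l(x)\phi_{l'}(0)=\int e^{ik\cdot x}\,m_{ll'}(dk).$$
Let $\mathcal N\subset\mathsf E^\alpha$ consist of the *invisible* fields, that is, those with $\partial^\gamma\phi=0$ on $X_\gamma$ for all $\gamma$, almost surely.

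Fix a unit vector $n$. A finite sum $V=\sum_lF_l\otimes\phi_l$ stands for the layered field $\sum_lF_l(x\cdot n)\phi_l(x)$. For a weight $b$, its expected energy per unit area is
$$[V]_b^2=\frac1{2\pi}\sum_{l,l'}\iint b(tn+k)\,\hat F_l(t)\overline{\hat F_{l'}(t)}\,m_{ll'}(dk)\,dt.$$
Call $V$ *admissible* if $F_l\in C_c^\infty(\mathbb R)$, $\phi_l\in\mathsf E^\alpha$ and, for each $l$, either $\phi_l\in\mathcal N$ or $F_l$ is supported in $(-\infty,0)$. Such a field cannot be detected by observations in the half-space $x\cdot n\ge0$.

Let $q_n$ be the distribution supported in $[0,\infty)$ with
$$\hat q_n(t)=S_\infty(n)^{-1/2}(it)^{\alpha-1}.$$
Writing $\mathbb EV=\sum_lF_l\,\mathbb E\phi_l(0)$, define
$$\beta(n)=\sup\big\{2\langle q_n,\mathbb EV\rangle-[V]^2_{1/S_\infty}:\ V\text{ admissible}\big\}.\tag{3.1}$$
This depends only on the law of $\mathcal D$ and on $S_\infty$.

**Theorem 3.1.** *Let Assumptions A and B hold.*

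*(i) The function $\beta$ is finite and continuous. It is strictly positive unless $X_0=\mathbb R^d$ almost surely. As $h\downarrow0$,*
$$\begin{aligned}\mathbb E\,\mathrm{MSE}(h\mathcal D\cap\mathcal T)&=\mathrm{MSE}(\mathcal T)+h\int\beta(n)\,d\omega+o(h)\\&=\mathrm{MSE}\big(\mathcal T\ominus h\beta(n)\big)+o(h).\end{aligned}\tag{3.2}$$

*(ii) Let $R_h\to\infty$ arbitrarily slowly. Then (3.2) remains true if all observations of derivatives at distance more than $hR_h$ from $\partial\mathcal T$ are discarded.*

Thus, when $\omega\neq0$, a stationary point design loses exactly the order $h$, however smooth the field is. Derivatives can change only the constant.

### 3.2 Non-random designs

**Theorem 3.2.** *Let Assumption A hold.*

*(i) Let $\Lambda$ be as in Section 2.3. Let $\mathcal D_0$ be a $\Lambda$-periodic design whose uniform random shift $\mathcal D$ satisfies Assumption B. Suppose that*
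$$\omega\{p:\ n(p)\text{ is parallel to some }k\in\Lambda^*\setminus\{0\}\}=0.\tag{3.3}$$
*Then $\mathrm{MSE}(h(\mathcal D_0+s)\cap\mathcal T)$ has the expansion (3.2), uniformly in $s$.*

*(ii) Let $\mathcal T$ be a box with sides $L_1,\dots,L_d$. Consider the equidistant design with $N^d$ points which includes the vertices. At each point observe $y$ and the same set of derivatives, closed under lowering the multi-index. Then, with $h=1/(N-1)$,*
$$\mathrm{MSE}_N=\mathrm{MSE}(\mathcal T)+h\sum_F\big(\beta(n_F)-\tfrac12L_F\big)\,\omega(F)+o(h).\tag{3.4}$$
*Here $F$ runs over the facets, $L_F$ is the side perpendicular to $F$, and $\beta$ corresponds to the same observations on $\prod_iL_i\mathbb Z$.*

For $d\ge2$, Fubini's theorem shows that (3.3) holds for almost every rotation of the design, whatever the region. For a polytope it holds whenever no facet normal is parallel to a non-zero vector of $\Lambda^*$.

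**Example 3.1.** Let $d=1$ and $\nu=j+3/2$, and observe $y,\dots,y^{(j)}$ on $\mathbb Z+s$, where $0<s<1$. By the density statement in Lemma 4.3, we may maximize (3.1) separately for each $s$.

Put $u=\pm V^{(j+1)}$. We must maximize $2u(0)-\int(u')^2$ over functions orthogonal to the polynomials of degree at most $j$ on each cell to the right of $s$. The negative half-line can be made to contribute arbitrarily little.

On each cell the optimal $u$ is a combination of the Legendre polynomials of degrees $j+1$ and $j+2$. With end values $a,a'$ its energy is $\frac12k_+(a+a')^2+\frac12k_-(a-a')^2$, where
$$\{k_+,k_-\}=\{(j+1)(j+2),\ (j+2)(j+3)\}.$$
The minimal energy of the whole chain of cells is therefore $\sqrt{k_+k_-}\,u(s)^2$, and the maximum is $s+(k_+k_-)^{-1/2}$. Hence
$$\beta=\frac12+\frac1{(j+2)\sqrt{(j+1)(j+3)}}.$$
If $y^{(j+1)}$ is observed as well, then $u(s)=0$ and $\beta=1/2$. Table 1 collects these values and those of Example 2.1.

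*Table 1. The length $\beta-\frac12$, in units of the mesh, which an equidistant design loses at each end of an interval.*

| Observed | $\nu=1/2$ | $\nu=3/2$ | $\nu=5/2$ |
|---|---|---|---|
| $y$ | 0 | 0.2887 | 0.6577 |
| $y,y'$ | – | 0 | 0.1179 |
| $y,y',y''$ | – | – | 0 |

Without derivatives, (2.2) is strictly convex in $\alpha$, and $\beta\ge1/2$ by (3.4) and Remark 2.1. Consequently the exponential kernel is the only Matérn kernel with $\beta=1/2$.

**Example 3.2.** In Example 3.1 of Dette et al. (2019b), the kernel is Matérn $3/2$ with $\lambda=2$, the trend is constant, $\mathcal T=[0,1]$ and $x_0=2$. For an interval of length $L$ at distance $\tau$ from $x_0$, their continuous BLUP has MSE
$$M(\tau,L)=1-(1+2\lambda\tau+2\lambda^2\tau^2)e^{-2\lambda\tau}+\frac{(1-(1+\lambda\tau)e^{-\lambda\tau})^2}{1+\lambda L/4}.$$
Thus $\omega(\partial\mathcal T)=(\partial_\tau-2\partial_L)M(1,1)=1.17165$. By (3.4), for the design without derivatives,
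$$(N-1)\big(\mathrm{MSE}_N-\mathrm{MSE}(\mathcal T)\big)\to1.17165/\sqrt{12}=0.338 .$$
Their Table 2 gives $0.242$, $0.292$ and $0.316$ for $N=4,8,16$. Quadratic extrapolation of these values to $h=0$ yields $0.339$.

## 4 Proofs

Throughout, $J$ is a fixed integer larger than $2\alpha+2$, and $\tau_au=u(\cdot-a)$.

For $p\in\mathcal T$ let $\Gamma(p)$ be the open cone of inward directions. It is $\mathbb R^d$ at interior points, $\{a:a\cdot n(p)>0\}$ at regular points, and the interior of the tangent cone otherwise. If $A\subset\Gamma(p)$ is compact, then $x+hA\subset\mathcal T$ for all $x\in\mathcal T$ near $p$ and all small $h$.

### 4.1 Reduction to an approximation problem

Let $\mathcal Q$ be the class of $Q\in H^{-\alpha}$ supported in $\mathcal T$ such that
$$KQ=g-w,\qquad g\in H^{\alpha+1},\qquad w=0\text{ on }\mathcal T.$$

We shall use a commutator bound. Put $|u|_{s,r}^2=\int(r^{-2}+|\xi|^2)^s|\hat u|^2d\xi$. Let $\zeta_r(x)=\zeta(Px/r)$, where $P$ is a fixed linear surjection and $\zeta\in C_c^\infty$. If $|\nabla M(\xi)|\le C(r^{-2}+|\xi|^2)^{-(s'+1)/2}$, then uniformly in $r\le1$,
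$$|\zeta_ru|_{s,r}\le C|u|_{s,r},\qquad\big|[M(D),\zeta_r]u\big|_{s+s'+1,r}\le Cr^{-1}|u|_{s,r}.\tag{4.1}$$
Indeed, the commutator has Fourier kernel proportional to $(M(\xi)-M(\eta))\hat\zeta_r(\xi-\eta)$. The mean value theorem and the inequalities of Peetre and Young give (4.1).

For $\psi\in C_c^\infty$ we have $K(\psi Q)=(\psi g+[K,\psi]Q)-\psi w$. Hence $\psi Q\in\mathcal Q$ whenever $Q\in\mathcal Q$. Likewise, if $\psi=1$ near $\mathcal T$ and $\psi\ell=0$, then $\psi K\ell=-[K,\psi]\ell\in H^{\alpha+1}$.

For a space $\mathcal O$ of observations in $\mathcal T$ put
$$I_{\mathcal O}(g)=\sup_{Q'\in\mathcal O}\{2\langle Q',g\rangle-\|Q'\|_S^2\},\qquad\mathcal E(Q)=\inf_{Q'\in\mathcal O}\|Q-Q'\|_S^2.$$
For $Q\in\mathcal Q$, orthogonal projection gives
$$\mathcal E(Q)=I_{\mathcal T}(g)-I_{\mathcal O}(g)=\sup\{2\langle Q,v\rangle-\|v\|^2_{1/S}:\ v\in H^\alpha\text{ is annihilated by }\mathcal O\}.\tag{4.2}$$
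A Lagrange multiplier for the unbiasedness condition gives
$$\mathrm{MSE}=\|\ell\|_S^2+\max_{\eta\in\mathbb R^m}\{2\eta^\top c-I_{\mathcal O}(K\ell+\eta^\top f)\}.$$
For continuous observations the maximum is non-degenerate, and $KQ_*=K\ell+\eta_*^\top f$ on $\mathcal T$. Thus $Q_*\in\mathcal Q$. If $\mathcal E(Q)=O(h)$ for each $Q\in\mathcal Q$, perturbation of this finite-dimensional maximum yields
$$\mathrm{MSE}-\mathrm{MSE}(\mathcal T)=\mathcal E(Q_*)+O(h^2).\tag{4.3}$$
It is therefore enough to expand $\mathcal E(Q)$ for $Q\in\mathcal Q$.

### 4.2 The spectrum of the continuous BLUP

**Lemma 4.1.** *If $a\in\Gamma(p)$ and $Q\in\mathcal Q$ is supported sufficiently near $p$, then*
$$\lim_{h\downarrow0}h^{-1}\|\tau_{ha}Q-Q\|_S^2=-2\langle Q,a\cdot\nabla g\rangle.\tag{4.4}$$
*For every $Q\in\mathcal Q$ there is a constant $C$ such that*
$$\int_{|\xi|>R}|\hat Q|^2S\,d\xi\le C/R,\qquad R>0.\tag{4.5}$$

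**Proof.** Both $Q$ and $\tau_{ha}Q$ are supported in $\mathcal T$. Therefore
$$\|\tau_{ha}Q-Q\|_S^2=-2\langle\tau_{ha}Q-Q,KQ\rangle=-2\langle Q,g(\cdot+ha)-g\rangle,$$
which gives (4.4). For (4.5), localize $Q$, apply (4.4) to $d$ linearly independent vectors $a$, and average $|e^{iha\cdot\xi}-1|^2$ over $0<h<1/R$. $\square$

Define rescaled versions of $Q$ and $w$ by
$$\widehat{Q^h}(\xi)=h^{\alpha-(d+1)/2}\hat Q(\xi/h),\qquad\widehat{w^h}(\xi)=h^{-\alpha-(d+1)/2}\hat w(\xi/h),$$
and define $g^h$ in the same way as $w^h$. Then $Q^h$ is supported in $\mathcal T/h$, and $S_h\widehat{Q^h}=\widehat{g^h}-\widehat{w^h}$.

The right side of (4.4) is *linear* in $a$. The next lemma shows that this determines the high-frequency spectrum of $Q$. The conclusion is analogous to Porod's law for the Fourier transform of an indicator function. Put $\sigma=\min(2,2\alpha)>1$.

**Lemma 4.2.** *For $Q\in\mathcal Q$ there is a finite measure $\omega_Q$ on the regular boundary points with the following property. Suppose that $|A_h(\xi)|\le C\min\{1,(h+|\xi|)^\sigma\}$ and that $A_h$ converges locally uniformly on $\mathbb R^d\setminus\{0\}$ to a continuous function $A$. Then, for real $\psi,\psi'\in C_c^\infty$,*
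$$\frac1{(2\pi)^d}\int A_h\,\widehat{(\psi Q)^h}\,\overline{\widehat{(\psi'Q)^h}}\,S_h\,d\xi\ \to\ \int\psi(p)\psi'(p)\Big(\frac1{2\pi}\int_{\mathbb R}A(tn(p))\frac{dt}{t^2}\Big)\omega_Q(dp).\tag{4.6}$$

**Proof.** By (4.5) and dyadic summation, the frequencies $|\xi|<\epsilon$ and $|\xi|>1/\epsilon$ contribute $O(\epsilon^{\sigma-1})+o(1)$ to the left side. We may therefore assume $A_h=A\in C_c^\infty(\mathbb R^d\setminus\{0\})$.

Put $U=S^{1/2}(D)Q\in L^2$. By (4.1), $S^{1/2}(D)(\psi Q)-\psi U\in H^1$. So the left side of (4.6) is $h^{-1}(A(hD)\psi U,\psi'U)_{L^2}+o(1)$.

Recall that a bounded family $u_h$ in $L^2$ has a subsequence and a non-negative measure $\mathfrak m$, called its semiclassical measure, such that
$$(\psi A(hD)u_h,u_h)\to\int\psi(x)A(\xi)\,d\mathfrak m\qquad\text{for all }\psi,A\in C_c^\infty.$$
For vector-valued families the same holds with a non-negative matrix-valued measure (Gérard et al., 1997, Section 1).

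Apply this to $h^{-1/2}\vartheta(hD)U$ for an exhausting sequence of cut-offs $\vartheta\in C_c^\infty(\mathbb R^d\setminus\{0\})$. These families are bounded by (4.5). Along a subsequence, the left side of (4.6) tends to $\int\psi\psi'A\,d\mathfrak m$. Here $\mathfrak m$ is a measure on $\mathcal T\times(\mathbb R^d\setminus\{0\})$ which is even in $\xi$ and integrates $\min(1,|\xi|^2)$. By Lemma 5.1 it gives no mass to non-regular boundary points.

Disintegrate $\mathfrak m=\mathfrak m_x(d\xi)\,\mathfrak n(dx)$ with $\mathfrak n$ finite, and set
$$\Psi_x(a)=\int|e^{ia\cdot\xi}-1|^2\,\mathfrak m_x(d\xi).$$
This function is continuous, even and non-negative. Apply (4.4) to $\psi Q$, for arbitrary $\psi$ of small support. For $\mathfrak n$-almost every $x$ we obtain
$$\Psi_x(a+a')=\Psi_x(a)+\Psi_x(a')\quad\text{for all rational }a,a'\in\Gamma(x).$$
Hence $\Psi_x$ is linear on $\Gamma(x)$. At interior points this forces $\Psi_x=0$. At regular points it forces $\Psi_x(a)=c(x)|a\cdot n(x)|$ with $c(x)\ge0$.

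Now $\int|e^{izt}-1|^2\,dt/(2\pi t^2)=|z|$. By uniqueness in the Lévy–Khintchine formula, $\mathfrak m_x$ is the image of $c(x)\,dt/(2\pi t^2)$ under $t\mapsto tn(x)$. This is (4.6) with $\omega_Q=c\,\mathfrak n$.

Finally, (4.4) determines $\int\psi^2(a\cdot n)\,d\omega_Q$ for all $\psi$ of small support and inward $a$. So $\omega_Q$ does not depend on the subsequence. $\square$

We put $\omega=\omega_{Q_*}$, and drop the subscript when $Q$ is fixed. The following special case will be used repeatedly. If $|B_h|\le C\langle\xi\rangle^{-2\alpha}$ and $B_h$ converges locally uniformly to a continuous $B$, then $A_h=B_h/S_h$ gives
$$\frac1{(2\pi)^d}\int B_h\,\widehat{(\psi Q)^h}\,\overline{\widehat{(\psi'Q)^h}}\,d\xi\ \to\ \int\psi\psi'\Big(\frac1{2\pi}\int B(tn)|\hat q_n(t)|^2dt\Big)d\omega.\tag{4.7}$$

*Partitions of unity.* Our constructions are made near points $p_j\in\mathcal T$. They are joined by finitely many smooth functions $\psi_j\ge0$, supported near $p_j$, with $\sum_j\psi_j=1$ near $\mathcal T$. We write $Q_j=\psi_jQ$, $w_j=\psi_jw$ and $KQ_j=g_j-w_j$. Cross terms are controlled by the convexity inequality
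$$\sum_{i,j}\psi_i\psi_jB^{ij}\le\sum_j\psi_jB^{jj}\qquad\text{for non-negative definite }(B^{ij}).\tag{4.8}$$

Only the constructions at regular points need to be nearly optimal. Interior neighbourhoods have $\omega$-measure zero. The compact set of non-regular boundary points is covered by finitely many fixed constructions, whose neighbourhoods are then shrunk until their total $\omega$-measure is arbitrarily small.

### 4.3 Proof of Proposition 2.1

At a regular point take $a_j=(\delta(p_j)+2\epsilon)n(p_j)$. At other points take a sufficiently long $a_j\in\Gamma(p_j)$. For small neighbourhoods and small $h$, the distribution $\sum_j\tau_{ha_j}Q_j$ is supported in the interior of $\mathcal T\ominus h\delta$. By (4.6) and (4.8),
$$\limsup h^{-1}\mathcal E(Q)\le\sum_j\int\psi_j\,|a_j\cdot n|\,d\omega\le\int\delta\,d\omega+O(\epsilon).$$

For the lower bound take $a_j=(\delta(p_j)-\epsilon)_+n(p_j)$ at regular points and $a_j=0$ elsewhere. Then $v=\sum_j(\tau_{ha_j}-1)w_j$ vanishes on $\mathcal T\ominus h\delta$. Since $w_j$ and $\tau_{-ha_j}w_j$ vanish on $\mathcal T$,
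$$\langle Q,v\rangle=\sum_j\big\langle Q,(\tau_{ha_j}+\tau_{-ha_j}-2)(g_j-KQ_j)\big\rangle=h\sum_j\int\psi_j\,|a_j\cdot n|\,d\omega+o(h).$$
By (4.6) and (4.8), $\|v\|^2_{1/S}$ is at most the same expression. So (4.2) gives $\liminf h^{-1}\mathcal E(Q)\ge\int\delta\,d\omega-O(\epsilon)$. Now apply (4.3). Uniqueness follows because $\delta$ is arbitrary. $\square$

### 4.4 Two lemmas on stationary designs

The spaces $\mathsf E^{-\alpha}$ and $\mathsf E^\alpha$ are dual under the pairing $(\mu,\phi)=\mathbb E\langle\mu,u\phi\rangle$, where $u\in C_c^\infty$ is any function with $\int u=1$.

Let $x_\gamma(\mathcal D)$ be the point of $X_\gamma$ nearest to the origin, with ties broken lexicographically. Let $Y(\mathcal D)$ be bounded, and zero if $X_\gamma$ misses the unit ball. The formula
$$\langle\mu,v\rangle=\int Y(\mathcal D-x)\,\partial^\gamma v\big(x+x_\gamma(\mathcal D-x)\big)\,dx$$
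defines a stationary distribution with bounded local $H^{-\alpha}$ norms, so $\mu\in\mathsf E^{-\alpha}$. Let $\mathcal W$ be the span of all such $\mu$.

By stationarity, $(\mu,\phi)=\mathbb E[Y\,\partial^\gamma\phi(x_\gamma)]$. The points of $X_\gamma$ nearest to rational points are dense in $X_\gamma$. Hence the annihilator of $\mathcal W$ is exactly $\mathcal N$.

If $u\in C_c^\infty$ and $\mu\in\mathcal W$, then $u\mu$ lies in the closed span of the functionals observed in the support of $u$. This follows from Leibniz' rule and the inclusions in Assumption B.

Let $\mathsf L^s$ be the completion of the layered fields for the weight $b=\langle\xi\rangle^{2s}$. Then $\mathsf L^0=L^2(\mathbb R;\mathsf E^0)$, the spaces $\mathsf L^{\pm\alpha}$ are dual, and $q_n\otimes1\in\mathsf L^{-\alpha}$. By Peetre's inequality, $H^\alpha(\mathbb R;\mathsf E^{\pm\alpha})$ embeds continuously in $\mathsf L^{\pm\alpha}$. We denote the variable in $\mathbb R$ by $z$.

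**Lemma 4.3.** *Every $V\in\mathsf L^\alpha$ which annihilates all $W\otimes\mu$ with $W\in C_c^\infty(0,\infty)$ and $\mu\in\mathcal W$ is a limit of admissible fields. If $b$ is even and continuous, $b\asymp\langle\xi\rangle^{-2\alpha}$ and $b\le S_\infty$, then*
$$\inf\Big\{\Big[q_n\otimes1-\sum_lW_l\otimes\mu_l\Big]_b^2:\ W_l\in C_c^\infty(0,\infty),\ \mu_l\in\mathcal W\Big\}\le\beta(n).$$

**Proof.** Convolve $V$ in $z$ with a mollifier supported in $(-2\epsilon,-\epsilon)$. The result $V_\epsilon$ tends to $V$ in $\mathsf L^\alpha$, and belongs to $H^\alpha(\mathbb R;\mathsf E^\alpha)$ by Peetre's inequality. Moreover $V_\epsilon(z)\in\mathcal N$ for $z\ge-\epsilon$.

Let $\Pi$ be the orthogonal projection of $\mathsf E^\alpha$ onto $\mathcal N$. Then $\Pi V_\epsilon$ takes values in $\mathcal N$, and $(1-\Pi)V_\epsilon$ is supported in $z\le-\epsilon$. Both are limits of admissible finite sums in $H^\alpha(\mathbb R;\mathsf E^\alpha)$. This proves the first statement.

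By Hilbert space duality, the infimum equals $2\langle q_n,\mathbb EV\rangle-[V]^2_{1/b}$ for some $V$ as in the first statement. Since $1/b\ge1/S_\infty$, it is at most $\beta(n)$. $\square$

**Lemma 4.4.** *There is a non-random constant $C_0$ such that, for small $h$ and every $v\in H^\alpha$ vanishing on $X_0\cap\mathcal T/h$,*
$$\|v\|_{L^2(\mathcal T/h)}\le C_0\|v\|_{1/S_h}.$$
*Also, $[1_{z>0}V]_1\le C_0[V]_{1/S_\infty}$ for every $n$ and every admissible $V$.*

**Proof.** By the interior cone condition and Assumption B, each unit cube meeting $\mathcal T/h$ lies in a ball $B$ of fixed radius with the following property. The zeros of $v$ in $B$ contain a uniformly unisolvent set for the polynomials of degree less than $\alpha$.

The Bramble–Hilbert lemma bounds the $H^\alpha(B)$-distance of $v$ from these polynomials by a constant times its $H^\alpha(B)$-seminorm; see Dupont and Scott (1980) for non-integer $\alpha$. With Sobolev's embedding, this bounds $\|v\|_{L^2(B)}$ by a constant times the same seminorm. Summing the squares over the cubes gives
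$$\|v\|^2_{L^2(\mathcal T/h)}\le C\int|\xi|^{2\alpha}|\hat v|^2d\xi\le C\|v\|^2_{1/S_h}.$$
For the second claim, sum over one column of cubes in the half-space and take expectations. $\square$

### 4.5 Proof of Theorem 3.1

Let $\mathcal E_h(u)$ be the squared $\|\cdot\|_{S_h}$-distance of $u$ from the observations $\mathcal D\cap\mathcal T/h$. Then $\mathcal E(Q)=h\,\mathcal E_h(Q^h)$. We must show that $\mathbb E\,\mathcal E_h(Q^h)\to\int\beta(n)\,d\omega$.

For non-random $u_l$ and stationary $\phi_l$, the spectral representation gives
$$\mathbb E\Big\|\sum_lu_l\phi_l\Big\|_b^2=\frac1{(2\pi)^d}\sum_{l,l'}\int\hat u_l(\xi)\overline{\hat u_{l'}(\xi)}\int b(\xi+k)\,m_{ll'}(dk)\,d\xi.\tag{4.9}$$

*Step 1: removing the singularity of $S_\infty$.* Fix $\epsilon>0$ and put $M=C_0^2/\epsilon$. For $p\in\mathcal T$ choose $\chi_0\in C_c^\infty(\Gamma(p))$ with $\hat\chi_0=1+O(|\xi|^J)$. Define
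$$\hat\chi(\xi)=\frac1L\int_R^{Re^L}\hat\chi_0(r\xi)\frac{dr}r,\qquad b=S_\infty|1-\hat\chi|^2+M|\hat\chi|^2.$$
Then $\chi\in C_c^\infty(\Gamma(p))$ and $|\hat\chi(\xi)|\le C(R|\xi|)^{-\alpha}$. Moreover,
$$|1-\hat\chi(\xi)|\le1+\frac1L\int_0^\infty\big(|1-\hat\chi_0(r\xi)|-1\big)_+\frac{dr}r\le1+\frac CL .$$
For large $L$ and $R$ we thus have $b\le(1+\epsilon)S_\infty$. The weight $b$ is continuous, and $b\asymp\langle\xi\rangle^{-2\alpha}$.

By Lemma 4.4 and duality, $\mathcal E_h(u)\le C_0^2\|u\|_{L^2}^2$ for $u\in L^2(\mathcal T/h)$. If each $\chi_j*e_j$ is supported in $\mathcal T/h$, the triangle and Cauchy–Schwarz inequalities therefore give
$$\mathcal E_h\Big(\sum_je_j\Big)\le(1+\epsilon)\Big\{\Big\|\sum_j(e_j-\chi_j*e_j)\Big\|^2_{S_h}+M\Big\|\sum_j\chi_j*e_j\Big\|^2_{L^2}\Big\}.\tag{4.10}$$
Taking $e_j=Q_j^h$ and using (4.7), we see that $\mathcal E_h(Q^h)$ is bounded by a non-random constant. Hence (4.3) holds uniformly over the realizations of the design.

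The same argument applies in a half-space. Suppose that $\chi$ is supported in $\{x\cdot n>0\}$. Let $e=q_n\otimes1-\sum_lW_l\otimes\mu_l$, where $\mu_l\in\mathcal W$ and $W_l\in H^\alpha(\mathbb R)$ is supported in $[0,\infty)$. Then $\chi*e$ vanishes for $z<0$, and for admissible $V$,
$$\langle q_n,\mathbb EV\rangle=\langle e-\chi*e,V\rangle+\langle\chi*e,V\rangle.$$
The second part of Lemma 4.4 now yields
$$\beta(n)\le(1+\epsilon)[e]_b^2.\tag{4.11}$$
In particular, $\beta$ is finite.

*Step 2: nearly optimal weights, and properties of $\beta$.* Let $p$ be regular and $n_0=n(p)$. By Lemma 4.3, applied to $b/(1+\epsilon)$, there are $W_l\in C_c^\infty(0,\infty)$ and $\mu_l\in\mathcal W$ with
$$[e]_b^2<(1+\epsilon)\beta(n_0)+\epsilon .$$

We may replace the $W_l$ by profiles with Fourier transforms $\hat\rho_l(tn_0)\hat q_{n_0}(t)$, where $\rho_l\in C_c^\infty(\Gamma(p))$. To see this, note that $S_\infty(n_0)^{1/2}\hat W_l(t)(\eta+it)^{1-\alpha}$ is the transform of a Schwartz function supported in $(0,\infty)$. Its convolution with $q_{n_0}$ tends to $W_l$ in $H^\alpha(\mathbb R)$ as $\eta\downarrow0$, because $\alpha>1/2$. Truncate its tail, and multiply by a tangential bump function of integral one.

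For $n$ near $n_0$, let $e_n$ be built from the profiles $\hat\rho_l(tn)\hat q_n(t)$ and the same $\mu_l$. Put $G(n)=(1+\epsilon)[e_n]_b^2$. This function is continuous, $G(n_0)\le\beta(n_0)+O(\epsilon)$, and $\beta\le G$ near $n_0$ by (4.11). The construction works for every unit vector $n_0$, so $\beta$ is upper semicontinuous. It is also lower semicontinuous, being a supremum of continuous functions.

Suppose that $X_0\neq\mathbb R^d$ with positive probability. For small $r$, convolve the indicator of $\{x:\operatorname{dist}(x,X_0)>2r\}$ with a non-negative bump of radius $r$. This gives $\phi\in\mathcal N$ with $\mathbb E\phi>0$. A small multiple of $F\otimes\phi$, with $\langle q_n,F\rangle>0$, shows that $\beta(n)>0$.

*Step 3: the upper bound.* Choose a partition of unity such that $G_j(n)\le\beta(n)+O(\epsilon)$ on the neighbourhood of each regular point $p_j$. At these points put
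$$e_j=Q_j^h-\sum_l(\rho_{jl}*Q_j^h)\,\mu_{jl},$$
and elsewhere put $e_j=Q^h_j$. The smooth functions $\rho_{jl}*Q_j^h$ and $\chi_j*e_j$ are supported in $\mathcal T/h$. Hence the subtracted terms are observed, and (4.10) bounds $\mathcal E_h(Q^h)$.

By (4.9) and polarization, the expectation of this bound is
$$(2\pi)^{-d}\sum_{i,j}\int B_h^{ij}\,\widehat{Q_i^h}\,\overline{\widehat{Q_j^h}}\,d\xi,$$
where $(B^{ij}_h)$ is non-negative definite. The weights $S_h(1-\hat\chi_i)\overline{(1-\hat\chi_j)}$ are $O(\langle\xi\rangle^{-2\alpha})$ and converge locally uniformly. Since the $\hat\rho_{jl}$ decrease rapidly, Peetre's inequality and dominated convergence show that the $B_h^{ij}$ have the same two properties. By (4.7) and (4.8),
$$\limsup\mathbb E\,\mathcal E_h(Q^h)\le\sum_{p_j\text{ regular}}\int\psi_jG_j(n)\,d\omega+\epsilon\le\int\beta(n)\,d\omega+O(\epsilon).$$

*Step 4: the lower bound.* At a regular point $p$, take an admissible $V=\sum_lF_l\otimes\phi_l$ whose value in (3.1) exceeds $\beta(n_0)-\epsilon$. This value is continuous in $F_l\in H^\alpha(\mathbb R)$.

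We may replace the $F_l$ by profiles with Fourier transforms
$$-\hat\kappa_l(tn_0)\,S_\infty(tn_0)\,\hat q_{n_0}(t),\tag{4.12}$$
where $\kappa_l\in C_c^\infty(\mathbb R^d)$, $\hat\kappa_l=O(|\xi|^J)$, and $\kappa_l$ is supported in $-\Gamma(p)$ whenever $\phi_l\notin\mathcal N$. Indeed,
$$-S_\infty(tn_0)\hat q_{n_0}(t)=S_\infty(n_0)^{1/2}(-it)^{-\alpha-1}.$$
Start from the Schwartz function with transform $S_\infty(n_0)^{-1/2}\hat F_l(t)(\eta-it)^{\alpha+1-J}$. It vanishes to the right of the support of $F_l$. Truncate its tail, apply $(-\partial_z)^J$, and multiply by a tangential bump of integral one. For small $\eta$ and a distant truncation, the resulting profile (4.12) is as close to $F_l$ as we wish.

Let $g_p(n)$ be the value of the functional in (3.1) when $n_0$ is replaced by $n$ in (4.12). It is continuous in $n$. Choose a partition of unity with $g_{p_j}(n)\ge\beta(n)-2\epsilon$ on each regular neighbourhood, and put
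$$v=\sum_{p_j\text{ regular}}\ \sum_l(\kappa_{jl}*w_j^h)\,\phi_{jl}.$$
In each term either $\phi_{jl}$ is invisible or the first factor vanishes on $\mathcal T/h$. So all observations annihilate $v$, and
$$\mathcal E_h(Q^h)\ge2\langle Q^h,v\rangle-\|v\|^2_{1/S_h}.\tag{4.13}$$

Since $g_j\in H^{\alpha+1}$, we have $\|\kappa_{jl}*g_j^h\|_{H^s}^2=O(h)$ for every $s$. In the expectation of (4.13) we may therefore replace $\widehat{w_j^h}$ by $-S_h\widehat{Q_j^h}$. The multipliers $\hat\kappa_{jl}S_h$ decrease rapidly, uniformly in $h$, and converge locally uniformly. Now (4.9), (4.7) and (4.8) give
$$\liminf\mathbb E\,\mathcal E_h(Q^h)\ge\sum_{p_j\text{ regular}}\int\psi_j\,g_{p_j}(n)\,d\omega\ge\int\beta(n)\,d\omega-O(\epsilon).$$
With (4.3) and Proposition 2.1, this proves (i).

*Step 5: derivatives in the interior.* Discarding observations cannot decrease the MSE, so only the upper bound needs proof. Inequality (4.10) is unaffected, because it uses only values of $y$.

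Let $u_h=\rho*Q_j^h$ be one of the functions in Step 3. We claim that
$$\limsup_{h\downarrow0}\|u_h-\kappa*w_j^h\|_{H^\alpha}$$
can be made arbitrarily small by choosing $\kappa\in C_c^\infty$ with $\hat\kappa=O(|\xi|^J)$. By (4.7), this limit is the $L^2$ norm of $\hat\rho+\hat\kappa S_\infty$ for a measure of polynomial growth with no atom at zero. To make it small, approximate $-\hat\rho/S_\infty$ by a function in $C_c^\infty(\mathbb R^d\setminus\{0\})$. Then approximate that function by $|\xi|^{2J}\hat\kappa_0$ with $\kappa_0\in C_c^\infty$.

The function $\kappa*w_j^h$ vanishes in $\mathcal T/h$ beyond a fixed depth. Let $\zeta_h$ be a cut-off with bounded derivatives which equals one outside $\mathcal T/h$ and up to depth $R_h/2$, and zero beyond depth $R_h-1$. It follows that $\|(1-\zeta_h)u_h\|_{H^\alpha}\to0$.

Replace each $u_h$ by $\zeta_hu_h$ in Step 3. By (4.9), the expected bound changes by $o(1)$. The new weights use no discarded observation, which proves (ii). $\square$

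### 4.6 Proof of Theorem 2.1

Here the stationary fields are $\Lambda$-periodic, and $\mathcal W$ is spanned by $\mu=\sum_{k\in\Lambda^*}e^{ik\cdot(x-s)}$. For $W\in H^{-\alpha}(\mathbb R)$ supported in $[0,\infty)$ put
$$\mathcal A_b(W)=[q_n\otimes1-W\otimes\mu]_b^2=\frac1{2\pi}\int\Big(|\hat q_n-\hat W|^2\,b(tn)+|\hat W|^2\sum_{k\ne0}b(tn+k)\Big)dt.$$
Since $W\otimes\mu$ annihilates admissible fields, the Cauchy–Schwarz inequality gives $\beta(n)\le\mathcal A_{S_\infty}(W)$.

Conversely, apply Lemma 4.3 with $b=\min(S_\infty,j)$ and let $j\to\infty$. The near-minimizers are bounded in $H^{-\alpha}(\mathbb R)$. By lower semicontinuity and monotone convergence, a weak limit $W$ satisfies $\mathcal A_{S_\infty}(W)\le\beta(n)$. Thus $\beta(n)=\min_W\mathcal A_{S_\infty}(W)$.

Let $m(t)\ge1$ be the sum in (2.2), and put $\Phi=\hat W/\hat q_n$. Then
$$\mathcal A_{S_\infty}(W)=\frac1{2\pi}\int\big(|1-\Phi|^2+(m-1)|\Phi|^2\big)\frac{dt}{t^2}.$$
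The integral (2.2) converges. Indeed, $m-1=O(|t|^{2\alpha})$ at zero, and elsewhere $\log m$ has only logarithmic growth and separated logarithmic peaks.

Let $\Phi_0$ be the outer function in the lower half-plane with $|\Phi_0|^2=1/m$ on the real line and $\Phi_0(-iy)>0$. It is bounded by one, so $\hat W_0=\hat q_n\Phi_0$ is an allowed choice. Poisson's formula gives
$$\frac1\pi\int\frac{1-\operatorname{Re}\Phi_0}{t^2+y^2}\,dt=\frac{1-\Phi_0(-iy)}y,\qquad\log\Phi_0(-iy)=-\frac y{2\pi}\int\frac{\log m}{t^2+y^2}\,dt.$$
Letting $y\downarrow0$, we obtain by monotone convergence
$$\mathcal A_{S_\infty}(W_0)=\frac1\pi\int\frac{1-\operatorname{Re}\Phi_0}{t^2}\,dt=\frac1{2\pi}\int\frac{\log m}{t^2}\,dt.$$

It remains to show that $W_0$ is optimal. For any $W$ of finite cost, the identity $m\overline{\Phi_0}=1/\Phi_0$ gives
$$\mathcal A_{S_\infty}(W)-\mathcal A_{S_\infty}(W_0)=\frac1{2\pi}\int m|\Phi-\Phi_0|^2\frac{dt}{t^2}+\frac1\pi\operatorname{Re}\int\frac{\Phi/\Phi_0-1}t\cdot\frac{1-\Phi_0}t\,dt.$$
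Both factors in the last integral are square integrable. Both belong to the Smirnov class of the lower half-plane, since we have divided only by outer functions. By Smirnov's theorem (Duren, 1970) they lie in the Hardy space of exponent two, so their product has integral zero. Hence $W_0$ is optimal. $\square$

### 4.7 Proof of Theorem 3.2

(i) The bounds (4.10) and (4.13) hold for every shift $s$. It suffices to show that they differ from their averages by $o(1)$, uniformly in $s$.

The fields $\mu_{jl}$ and $\phi_{jl}$ are periodic. For periodic $\phi$, the Cauchy–Schwarz and Peetre inequalities give, for every shift,
$$\|u\phi\|_{H^{\pm\alpha}}\le C\|u\|_{H^{\alpha+d}}\|\phi\|_{\mathsf E^{\pm\alpha}}.$$
In evaluating the two bounds we may thus replace these fields by trigonometric polynomials, at an arbitrarily small uniform cost. As in Step 4, we may also drop the terms with $g_j^h$.

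Each bound then differs from its average by finitely many terms $e^{-ik\cdot s}(e^{ik\cdot x}u_h,u_h')_{L^2}$ with $k\in\Lambda^*\setminus\{0\}$. Here $u_h$ and $u_h'$ have the form $c_h(D)(\psi Q)^h$, where $|c_h|\le C\langle\xi\rangle^{-\alpha}$ and $c_h$ converges locally uniformly. By (4.7), we may take $c_h$ to be a fixed smooth function of compact support.

Return to the original scale by the unitary dilation. By Lemma 4.2, the semiclassical measures of $e^{ik\cdot x/h}u_h$ and $u_h'$ are carried by the sets
$$\{(p,tn(p)+k)\}\qquad\text{and}\qquad\{(p,tn(p))\}.$$
Their spatial marginals are absolutely continuous with respect to $\omega$. By (3.3), the two measures are mutually singular. The joint matrix-valued measure is non-negative, so its off-diagonal entry vanishes. Both families are tight in $x$ and $\xi$, and hence their inner product tends to zero.

(ii) Centre the box at the origin, and take $g$ with compact support. Let $X_N$ be the midpoint design with $N^d$ points. Almost every shift of the lattice of mesh $1/N$ meets $\mathcal T$ in $X_N+a$, where $a$ is uniform on a centred cell.

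We have $I_{X_N+a}(g)=I_{X_N}(g(\cdot+a))$, and $g(\cdot+a)=g+a\cdot\nabla g+o(h)$ in $H^\alpha$. The term linear in $a$ has mean zero. Section 4.5 therefore gives
$$I_{\mathcal T}(g)-I_{X_N}(g)=h\int\beta(n)\,d\omega+o(h).$$

The design in the theorem is $(1+h)X_N$. For the dilation of any observation space $\mathcal O$ by a factor $r$,
$$I_{r\mathcal O}(g)=\sup_{Q'\in\mathcal O}\big\{2\langle Q',g(r\,\cdot)\rangle-\|Q'\|^2_{r^{-d}S(\cdot/r)}\big\}.$$
The map $r\mapsto g(r\,\cdot)$ is differentiable in $H^\alpha$. The quotient
$$\frac1{r-1}\Big(\frac{r^{-d}S(\xi/r)}{S(\xi)}-1\Big)$$
is bounded and converges pointwise as $r\to1$. Consequently, if $r\to1$ and the maximizers for $\mathcal O$ converge in norm to $Q$, then
$$I_{r\mathcal O}(g)-I_{\mathcal O}(g)=(r-1)D+o(|r-1|),$$
where $D$ depends only on $Q$ and $g$. This applies to both $X_N$ and $\mathcal T$. For $\mathcal T$ and $r<1$, Section 4.3 gives $D=\sum_F\frac12L_F\,\omega(F)$. Taking $X_N$ and $r=1+h$, and using (4.3), proves (3.4). $\square$

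## 5 Appendix: the edges of a polytope

**Lemma 5.1.** *Let $\mathcal T$ be a convex polytope. Every subsequential limit $\mathfrak m$ in the proof of Lemma 4.2 gives no mass to the intersection of two facets.*

**Proof.** Place the origin at a point of two facets with inward normals $n_1,n_2$. Put $\Gamma=\Gamma(0)$ and $Px=(n_1\cdot x,n_2\cdot x)$. After localization, $Q$ is supported in $\overline\Gamma$ and $w$ vanishes on $\overline\Gamma$. Take $\zeta\in C_c^\infty(\mathbb R^2)$ with $\zeta(0)=1$, and put $\zeta_r=\zeta(P\cdot/r)$. We shall prove, for $a\in\Gamma$, that
$$\int\zeta_r^2\,|e^{ia\cdot\xi}-1|^2\,d\mathfrak m\le C\|\zeta_1Q^r\|_{H^{-\alpha}},\tag{5.1}$$
$$\liminf_{r\downarrow0}\|\zeta_1Q^r\|_{H^{-\alpha}}=0.\tag{5.2}$$
Since $\zeta_r=1$ on $\{Px=0\}$ and $\Gamma$ is open, these statements imply the lemma. Note that, by (4.5) and dyadic summation, $Q^r$ is bounded in $H^{-\alpha+1/4}$. In particular $|Q|_{-\alpha,r}\le Cr^{1/2}$.

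*Proof of (5.1).* Let $\vartheta$ be even, smooth and supported in the unit ball, with $\hat\vartheta=1+O(|\xi|^J)$. Put $\vartheta_r=r^{-d}\vartheta(\cdot/r)$. Let $K_r$ have the multiplier $S(\xi)(1-\hat\vartheta(r\xi))$, whose gradient is $O((r^{-2}+|\xi|^2)^{-\alpha-1/2})$.

Let $\tilde w$ equal $w$ within distance $r$ of $\Gamma$, and zero elsewhere. On $\overline\Gamma$ we have $K_r(\zeta_rQ)=\tilde g_r$, where
$$\tilde g_r=\zeta_r(g-\vartheta_r*g)+\zeta_r(\vartheta_r*\tilde w)+[K_r,\zeta_r]Q.$$

Fix $a_0\in\Gamma$ with $B(a_0,2)\subset\Gamma$. If $x$ is within distance $r$ of $\Gamma$, then $w(x+jra_0)=0$ for all $j\ge1$. Hence, by (4.5),
$$\|\tilde w\|_{L^2}\le\|(\tau_{-ra_0}-1)^Jw\|_{L^2}\le Cr^{\alpha+1/2}.$$
With (4.1), this shows that the three terms of $\tilde g_r$ have $|\cdot|_{\alpha+1,r}$-norms $O(1)$, $O(r^{-1/2})$ and $O(r^{-1/2})$.

For fixed $r$, the operator $K-K_r$ is smoothing. It contributes $O(h^2)$ to $\|(\tau_{ha}-1)\zeta_rQ\|_S^2$. The proof of (4.4), applied with $K_r$, therefore identifies the left side of (5.1) with
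$$-2\langle\zeta_rQ,a\cdot\nabla\tilde g_r\rangle\le Cr^{-1/2}|\zeta_rQ|_{-\alpha,r}=C'\|\zeta_1Q^r\|_{H^{-\alpha}}.$$

*Proof of (5.2).* Consider the measures $\mathfrak s_r=(2\pi)^{-d}|\widehat{Q^r}|^2S_r\,d\xi$. They satisfy $\mathfrak s_r(tB)=t^{-1}\mathfrak s_{r/t}(B)$. Hence any vague limit point on $\mathbb R^d\setminus\{0\}$ of
$$\frac1L\int_{e^{-L}}^1\mathfrak s_r\,\frac{dr}r,\qquad L\to\infty,$$
has the polar form $t^{-2}dt\,\varsigma(du)$, with $\varsigma$ a finite measure on the sphere.

By (4.4) and (4.5), the function $a\mapsto\int|a\cdot u|\,\varsigma(du)$ is linear on $\Gamma$. Equality in the triangle inequality shows that $\varsigma$ is carried by $\pm\Gamma^*$, where $\Gamma^*$ is the dual cone. Consequently
$$\liminf_{r\downarrow0}\int_B|\widehat{Q^r}|^2d\xi=0\quad\text{for every compact }B\text{ disjoint from }\pm\Gamma^*.\tag{5.3}$$

Write $\xi=(\xi',\xi'')$, with $\xi'$ in the plane spanned by $n_1$ and $n_2$. These vectors span distinct extreme rays of $\Gamma^*$, so $n_1-n_2\notin\pm\Gamma^*$. Given $R$, choose a closed disc $O$ in this plane, far out in the direction $n_1-n_2$, such that $B=O\times\{|\xi''|\le R\}$ misses $\pm\Gamma^*$.

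For distributions $v$ supported in the planar wedge $\{Px\ge0\}$ and for every $\epsilon>0$,
$$\|\zeta_1v\|^2_{H^{-\alpha}(\mathbb R^2)}\le\epsilon\|v\|^2_{H^{-\alpha+1/4}(\mathbb R^2)}+C_{\epsilon,O}\int_O|\hat v|^2.\tag{5.4}$$
Otherwise, weak compactness and Rellich's theorem would give a non-zero tempered distribution $v$ in the wedge with $\hat v=0$ on $O$. But $\hat v$ is the boundary value of a function holomorphic in a tube. Such a function is zero if its boundary value vanishes on an open set (Streater and Wightman, 1964, Theorem 2-17).

Apply (5.4) to the partial Fourier transform of $Q^r$ for each $|\xi''|\le R$, and integrate. For $|\xi''|>R$ use the bound on $Q^r$ in $H^{-\alpha+1/4}$. This gives
$$\|\zeta_1Q^r\|^2_{H^{-\alpha}}\le CR^{-1/2}+\epsilon\,C_R+C_{\epsilon,R}\int_B|\widehat{Q^r}|^2d\xi.$$
Use (5.3), then let $\epsilon\to0$, and finally let $R\to\infty$. This proves (5.2). $\square$
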